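\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}

\begin{document}
\title{Weighted egalitarian allocations and monotone parametric cuts in strongly polynomial almost-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once the winning bids of a combinatorial exchange are fixed, sharing the profit is a convex game. Heller and Krumke compute its egalitarian allocation by a sequence of equal maximum flow problems. We compute it deterministically with $m^{1+o(1)}$ arithmetic operations and comparisons, where $m$ is the size of the exchange. The profits may be arbitrary non-negative reals, and the players may carry arbitrary positive real weights. The same bound holds for finding all breakpoints of a source-sink monotone parametric minimum cut problem with real affine capacities. This improves the $O(nm\log(n^2/m))$ bound of Gallo, Grigoriadis and Tarjan from 1989. The operation count extends to continuous monotone capacities whose sums can be formed, evaluated and inverted at unit cost.
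\end{abstract}

\section{Introduction}
A combinatorial exchange selects trades between buyers and sellers and then has to divide the resulting profit. The \emph{egalitarian allocation} (EA) of Dutta and Ray \cite{DR} divides it as equally as the coalitions permit. If the players differ in size or entitlement, one equalizes the payment per unit of weight instead (cf.\ \cite{Fuj,Kos}). Heller and Krumke \cite{HK} describe core payments for a fixed selection of trades as flows in a \emph{profit sharing graph}. They obtain the EA in strongly polynomial time from up to $m$ equal maximum flow problems.

The EA of such a game is a lexicographically optimal flow (cf.\ \cite{Meg,Fuj}), and hence a case of monotone parametric minimum cut. For general networks with $n$ nodes and $m$ arcs, the best strongly polynomial bound we know of is $O(nm\log(n^2/m))$ \cite{GGT}. For a single cut it is $O(nm)$ \cite{KRT,Orl}, with a logarithmic gain on sparse graphs. Better bounds exist for single cuts in structured networks \cite{DOSV} and for parametric cuts in planar networks, where Axiotis et al.\ \cite{AKMSV} achieve $\tilde O(n^{1.21875})$. The almost-linear flow algorithms \cite{CKLPPS,BCK} need integer data, and their running time grows with its bit length. See also \cite{NL} for recent progress on static flows.

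In this paper, we solve the monotone parametric problem with $m^{1+o(1)}$ operations, independently of both the capacities and their slopes. We reveal the data scale by scale and carry one flow through all scales. The main obstacle is the choice of a parameter that splits the instance evenly. A few heavy players dominate each scale, while the position of the light majority is still invisible. We therefore allow decisions to be revoked, and we bound the number of revocations by a multi-level search.

We use the dynamic data structures of Chen, Kyng, Liu, Meierhans and Probst Gutenberg \cite{CKLMP}, which build on \cite{KMP}. Several ideas are also borrowed. Contracting arcs of large flow goes back to Tardos \cite{Tar} and Orlin \cite{Orl}, and \cite{CKLMP} lets a barrier find such arcs in order to maintain strong components. Liu \cite{Liu} reads dual information from the absence of good cycles. Our rebuilding scheme is modelled on \cite{CKLPPS}, and our region growing on \cite{LR}.

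Section~\ref{sec:pre} collects definitions and tools. Section~\ref{sec:main} states the results and proves them in three steps. A brief outlook follows.

\section{Preliminaries}\label{sec:pre}
We write $x(S)=\sum_{u\in S}x(u)$ and $x^\pm=\max\{\pm x,0\}$. The symbol $\log$ denotes the binary logarithm.

\subsection{Game Theory}
The \emph{core} of a game $(N,v)$ consists of the vectors $a$ with $a(N)=v(N)$ and $a(S)\ge v(S)$ for all $S\subseteq N$. Let $v$ be convex, i.e.\ supermodular, and let $p>0$ be a weight vector. Then exactly one core element $a$ satisfies $a(S)=v(S)$ for all level sets $S=\{i:a_i/p_i>\lambda\}$ (cf.\ \cite{Fuj}). We call it the \emph{weighted EA}. For $p\equiv1$ it is the EA \cite{DR}.

We have $v(S)-\lambda p(S)\le\sum_{i\in S}(a_i-\lambda p_i)$, with equality for the level sets. Hence every maximizer $S$ of $v-\lambda p$ satisfies
\begin{equation}\label{eq:level}
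\{i:a_i/p_i>\lambda\}\subseteq S\subseteq\{i:a_i/p_i\ge\lambda\}.
\end{equation}

\subsection{Parametric Closures}
Let $G$ be a graph on $V$ whose edges are directed \emph{arcs} or undirected \emph{links}. A set is \emph{closed} if no arc leaves it and no link crosses it. It is \emph{co-closed} if its complement is closed. A \emph{component} is a connected component of the links.

Each vertex $u$ has a value $d_\lambda(u)$ that is continuous and non-increasing in $\lambda\in[\alpha,\beta]$. A closed set is \emph{optimal at $\lambda$} if it maximizes $d_\lambda(S)$ among the closed sets. A \emph{threshold vector} is an $x\in[\alpha,\beta]^V$ such that $\{x>\lambda\}$ is optimal at every $\lambda\in[\alpha,\beta)$. By continuity, $\{x\ge\lambda\}$ is then optimal at every $\lambda\in(\alpha,\beta]$.

Time is measured in arithmetic operations and comparisons. We call a family of functions \emph{tame} if it lies in a linear space, containing the constants, in which addition, subtraction, evaluation and solving $f(\lambda)=c$ for monotone $f$ take constant time. Affine functions are always tame. Polynomials of fixed degree are tame if roots have unit cost.

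\begin{lemma}[Splitting, cf.\ \cite{Fuj,GGT}]\label{lem:split}
Let $U,W,L$ partition $V$, and let $U$ and $U\cup W$ be optimal at $\lambda$. Take threshold vectors of $G[U]$ on $[\lambda,\beta]$ and of $G[L]$ on $[\alpha,\lambda]$, and put $x=\lambda$ on $W$. The result is a threshold vector of $G$.
\end{lemma}
\begin{proof}
For closed $S$, optimality gives $d_\lambda(S\setminus U)\le0\le d_\lambda((U\cup W)\setminus S)$. The first inequality persists for larger parameters and the second for smaller ones.
\end{proof}

For a vector $\delta$ on a union $W$ of components, put $\|\delta\|=\sum_C|\delta(C)|$, where $C$ runs over the components in $W$. Let $R(\delta)$ be the least $\ell_1$-distance from $\delta$ to the net outflow of a flow in $G[W]$ that is non-negative on arcs. The max-flow min-cut theorem gives
\begin{equation}\label{eq:R}
R(\delta)=2\max\{\delta(S):S\text{ closed in }G[W]\}-\delta(W).
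\end{equation}
In particular, $|R(\delta)-R(\delta')|\le\|\delta-\delta'\|$.

\subsection{Dynamic Flow Tools}
\begin{theorem}[\cite{CKLMP}]\label{thm:tools}
Consider a graph with $O(n)$ vertices and edges that undergoes polynomially many edge insertions and deletions. Its edges have lengths $\ell_e>0$ and gradients $\nabla_e$ of $O(\log n)$ bits. For some $\gamma=n^{o(1)}$, the following deterministic data structures exist, with initialization time $\gamma n$ and amortized time $\gamma$ per operation.
\begin{enumerate}
\item[(a)] A \emph{cycle solver} with parameters $\theta,\varepsilon\in[1/n,1]$ maintains a flow. A call either certifies $|\nabla^\top\Delta|\le\theta\|\ell\Delta\|_1$ for all circulations $\Delta$, or adds a circulation with $\nabla^\top\Delta=-\varepsilon\theta/\gamma$ and $\|\ell\Delta\|_1\le\varepsilon$. The flow on an edge can be read. An edge is reported whenever its flow has changed by $\varepsilon/(10\ell_e)$.
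\item[(b)] If the degrees are bounded, a \emph{routing forest} $F$ is maintained explicitly, together with a map into the graph. The map preserves incidences and sends each edge to an edge, whose length it inherits, or to a single vertex. Every vertex and edge has at most $\gamma$ preimages. Any two connected vertices $u,w$ have preimages at distance at most $\gamma\operatorname{dist}(u,w)$ in $F$.
\end{enumerate}
\end{theorem}
Part (a) is the solver of \cite[Section 3]{CKLMP}. Deletions and reads are available because the underlying min-ratio cycle structure is fully dynamic and the flow is kept in dynamic trees. Part (b) is the dynamic sparse neighborhood cover of \cite[Sections 4.1 and 6]{CKLMP}, run for every power of two as diameter.

We also use that a minimum cost flow problem with $k\le n^{O(1)}$ edges and integer data bounded by $n^{O(1)}$ can be solved deterministically in time $kn^{o(1)}$ \cite{BCK}. Finally, dynamic trees (cf.\ \cite{ST,CKLPPS}) sum or add values along a path, find the branching point of three vertices, and report edges whose accumulated change exceeds a given bound. Each operation or reported edge takes polylogarithmic amortized time.

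\section{Application to Flow Games}\label{sec:main}
Fix the trades of an exchange. Trade $e$ has a non-empty set $N_e$ of participants and a profit $b_e\ge0$. A coalition earns $v(S)=\sum_{e:N_e\subseteq S}b_e$, which defines a convex game. In \cite{HK}, each $N_e$ consists of a buyer and a seller. The profit sharing graph, without its source and sink, has a vertex for each trade and each player, and an arc from each trade to each of its participants. Its closed sets are the coalitions together with trades that they can carry out alone. Thus \eqref{eq:level} reduces the weighted EA to our main result.

\begin{theorem}[Parametric Closure]\label{thm:main}
For a graph with $m$ vertices and edges and tame, continuous, non-increasing vertex values, a threshold vector can be computed deterministically in time $m^{1+o(1)}$. For affine values the algorithm is strongly polynomial.
\end{theorem}

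\begin{corollary}[Allocations and Cuts]
The following can be computed deterministically in time $m^{1+o(1)}$.
\begin{enumerate}
\item[(a)] The weighted EA of the game above, for real $b\ge0$ and $p>0$, where $m=|N|+\sum_e|N_e|$.
\item[(b)] Nested minimum cuts for all $\lambda\in[\alpha,\beta]$ in a network with $m$ nodes and arcs. Here the capacities are tame and continuous, non-increasing on source arcs, non-decreasing on sink arcs and constant elsewhere.
\end{enumerate}
The algorithm is strongly polynomial in (a), and in (b) for affine capacities, where it also yields all breakpoints.
\end{corollary}
\begin{proof}
(a) Give trade $e$ the value $b_e$ and player $i$ the value $-\lambda p_i$, on the interval $[0,v(N)/\min_ip_i]$. The players in an optimal set maximize $v-\lambda p$. So \eqref{eq:level} gives $a_i=p_ix_i$.

(b) Replace each inner arc $(u,w)$ of capacity $c$ by a vertex of value $c$ with arcs to $u$ and $w$. The value of an inner node is its source capacity minus the capacities of all arcs leaving it. The best closed set containing exactly a given set of inner nodes then has value equal to the total source capacity minus the capacity of the corresponding cut. Sorting the thresholds gives the cuts and the breakpoints.
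\end{proof}

It remains to prove Theorem~\ref{thm:main}. Replacing vertices by paths of links, with value zero on the new vertices, we may assume that $G$ has $n=O(m)$ vertices and maximum degree three. We also assume that $n$ is large, and put
\[K=20\lceil\log n\rceil,\qquad\kappa=20K.\]

\subsection{Tracking a Flow}
Let $W\subseteq V$. Add to $G[W]$ a root $r$ and a \emph{root edge} $(u,r)$ for every $u\in W$. We maintain a flow $g$, initially zero, which may be negative on any edge. Let $y_u$ be the flow on $(u,r)$, and let $z$ be the vector of net outflows on $W$. Each edge has a convex penalty $\varphi_e(g_e)$ and a length $\ell_e(g_e)$:
\[
\begin{array}{l|l|l}
&\varphi_e'(g)&\ell_e(g)\\\hline
\text{root edge}&\max\{-K,\min\{K,g\}\}&1\\
\text{link}&0&n^{-7}\\
\text{arc, }g\ge0&-1/(1+g)&1/(1+g)\\
\text{arc, }g<0&\max\{g-1,-3K\}&1
\end{array}
\]
We normalize $\varphi_e(2n^3)=0$ on arcs and $\varphi_e(0)=0$ otherwise, and put $\Phi=\sum_e\varphi_e(g_e)$. An \emph{edit} inserts an edge with flow zero, deletes an edge, or changes the flow on a root edge.

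Additional flow on an arc lowers its penalty. As a result, we only pay for the part of a demand that cannot be routed.

\begin{lemma}[Tracking]\label{lem:track}
One can support edits and an operation $\op{Push}(q)$, for $q\in\mathbb Z^W$ with $\|q\|_1\le n^5$, with the following properties.
\begin{enumerate}
\item[(i)] $\op{Push}(q)$ moves $z$ along the line segment to $z+q$. Afterwards there is a vector $\pi$ with $\pi_r=0$ and
\begin{equation}\label{eq:pi}
|\varphi_e'(g_e)+\pi_w-\pi_u|\le\ell_e(g_e)/2\quad\text{for all edges }e=(u,w).
\end{equation}
\item[(ii)] An arc may be turned into a link, but only when it carries at least $n^3$. No arc ever carries more than $2n^3$. Values $\bar y_u$ with $|\bar y_u-y_u|\le1$ are kept explicitly.
\item[(iii)] Let $Z$ be the sum of $n$, the number of edits, the increases of $\Phi$ caused by edits, and the terms $1+|\operatorname{supp}q|+R(q)$ of all pushes. As long as $Z\le n^2$, we have $\Phi=O(KZ)$, and the total time is $Zn^{o(1)}$.
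\end{enumerate}
\end{lemma}
\begin{proof}
Put $J=\lceil\sqrt{\log n/\log\gamma}\,\rceil$, $\Lambda=n^{1/J}$, $\rho=(2\gamma+1)^{J+1}$, $\theta=1/(4\rho)$ and $\varepsilon=\theta/(4\gamma)$. Then $\Lambda$, $\rho$ and $1/\varepsilon$ are $n^{o(1)}$.

We store values $\bar g_e$ with $\ell_e(\bar g_e)|g_e-\bar g_e|\le\varepsilon$. In this proof, $\nabla$ and $\ell$ denote the derivatives and lengths at $\bar g$. They are rounded to $O(\log n)$ bits so that $\nabla_e\le-\ell_e$ still holds on arcs. Since $\varphi_e''(g)\le\ell_e(g)^2$ and $1/\ell_e(g)$ is $1$-Lipschitz,
\begin{equation}\label{eq:taylor}
\Phi(g+\Delta)\le\Phi(g)+\nabla^\top\Delta+3\varepsilon\|\ell\Delta\|_1\quad\text{if }\|\ell\Delta\|_1\le\varepsilon.
\end{equation}
We run both structures of Theorem~\ref{thm:tools}. For the forest, $r$ is split into a path of negligible length. To \emph{refresh} an edge, we read its flow, delete it from both structures and reinsert it with new data. An arc found to carry at least $n^3$ is reinserted as a link, which does not raise $\Phi$. By \eqref{eq:taylor}, each successful call of the cycle solver lowers $\Phi$ by at least $\varepsilon^2$.

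\emph{Segments.} An integer demand with $k$ non-zero entries can be routed as follows. Mark all preimages of its support in $F$. The subforest connecting the marked vertices consists of $O(\gamma k)$ edge-disjoint paths, called \emph{segments}. Identify the marked preimages of each vertex, and compute an integral minimum cost flow with the segments as undirected edges. This takes time $kn^{o(1)}$. The cost is at most $\gamma$ times the least cost $\|\ell h\|_1$ of a flow $h$ routing the demand.

During $\op{Push}(q)$ we keep a flow $h'$ that routes $q$, with $r$ absorbing $q(W)$. It consists of segments on levels $0,\dots,J$. Let $c_j$ be the cost of level $j$, and let $c=\sum_jc_j\ge\|\ell h'\|_1$. To \emph{build level $j$}, discard levels $0,\dots,j$ and route on level $j$ whatever the higher levels leave over. If $\mathrm{OPT}$ is the current least cost of routing $q$, a build achieves
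\begin{equation}\label{eq:build}
c_j\le\gamma\Big(\mathrm{OPT}+\sum_{i>j}c_i\Big).
\end{equation}
The root edges show $\mathrm{OPT}=O(\|q\|_1)$. Hence all positive $c_j$ lie between $n^{-O(1)}$ and $n^{O(1)}$.

A segment is \emph{evicted} when one of its edges leaves $F$. This happens in particular when an edge in its image is refreshed. So a segment keeps its length and gradient throughout its life, and we can maintain $c$ and $\sigma=\nabla^\top h'$.

Let $k_j$ count the evictions since the last build above level $j$. We first build level $J$. After each batch of evictions we build the largest level $j\ge1$ with $k_{j-1}>\Lambda^j$, or level $0$ if there is none. Call these builds \emph{scheduled}. Any build of a level $j<J$ then routes a demand with at most $2k_j\le2\Lambda^{j+1}$ entries. With $k$ evictions in total, level $j$ has at most $k/\Lambda^j$ scheduled builds, apart from the initial one. The scheduled builds therefore take time $(1+|\operatorname{supp}q|+k)n^{o(1)}$.

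\emph{The push.} Start with $\tau=0$ and a guess $\hat X=1$. While $\tau<1$, do the first of the following that applies.
\begin{enumerate}
\item If the cycle solver finds a circulation, add it.
\item If $\sigma\le\hat X-\theta c$, add $\eta h'$ to $g$ and $\eta$ to $\tau$, where $\eta=\min\{1-\tau,\varepsilon/c\}$.
\item Build a level $j$ with $c_j\ge2\gamma(c/\rho+\sum_{i>j}c_i)$. If this fails to halve $c_j$, double $\hat X$.
\end{enumerate}
In case 3 we have $c>0$, and such a level exists. Otherwise downward induction on $j$ would give $c/\rho+c<(2\gamma+1)^{J+1}c/\rho=c$.

At $\tau=1$ we discard all segments and call the solver until it returns a certificate. Linear programming duality turns the certificate into a $\pi$ with $|\nabla_e+\pi_w-\pi_u|\le\theta\ell_e$. This implies \eqref{eq:pi}.

\emph{Analysis.} Fix an acyclic flow that attains $R(q)$ and runs from positive to negative entries of $q$. Complete it on the root edges to a flow $h$ routing $q$. It is non-negative on arcs, where $\nabla_e\le-\ell_e$. Hence, throughout the push,
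\[\nabla^\top h+\|\ell h\|_1\le(K+1)R(q)+1=:X.\]
The last term covers the links. In case 3 the certificate applies to the circulation $h'-h$, so
\[\hat X-\theta c<\sigma\le X-(1-\theta)\|\ell h\|_1+\theta c.\]
If $\hat X\ge X$, this gives $\mathrm{OPT}\le4\theta c=c/\rho$, and by \eqref{eq:build} the build halves $c_j$. Thus $\hat X\le2X$ always holds. Since $c_j$ grows only in builds of level $j$, each scheduled build is followed by $O(\log^2n)$ unscheduled builds of its level.

By \eqref{eq:taylor}, case 2 raises $\Phi$ by at most $\hat X\eta-\varepsilon c\eta$. Here $c\eta=\varepsilon$, except possibly in the last such step of a push. Initially $\Phi=O(Kn)$, and always $\Phi\ge0$. It follows that $\Phi=O(KZ)$ and that the flow is changed in $O(KZ/\varepsilon^2)$ steps.

Case 2 is executed lazily. Using a heap ordered by $\tau$, we write the pending flow of a segment to the dynamic trees on $F$ when its product with the segment's length reaches $\varepsilon/(10\gamma(J+1))$. We also write it when the segment disappears. An edge is refreshed when the solver reports it, when a preimage leaves $F$, or when a preimage has accumulated a change of $\varepsilon/(10\gamma\ell_e)$. An edge occurs at most $\gamma(J+1)$ times in segments, so this maintains the accuracy of $\bar g$. Each step moves a length-weighted amount of at most $\varepsilon$. Hence there are $Zn^{o(1)}$ writes, refreshes and evictions in total.
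\end{proof}

\subsection{Scaling with Revocable Decisions}
A closed set $U$ is \emph{high} at $\lambda$ if $d_\lambda(U\setminus S)\ge0$ for all closed $S$. A co-closed set $L$ is \emph{low} at $\lambda$ if $d_\lambda(L\cap S)\le0$ for all closed $S$. A high set stays high when $\lambda$ decreases, and a low set stays low when $\lambda$ increases.

A \emph{state} consists of a parameter $\lambda$, a scale $t>0$, a high set $U$ and a low set $L$ disjoint from $U$. We write
\[W=V\setminus(U\cup L),\qquad D=t\,d_\lambda,\qquad E=D(W).\]
The quantities $\|D\|$ and $R(D)$ refer to $D|_W$. Between operations we require
\begin{equation}\label{eq:inv}
D(S)\le\kappa|S|/2\quad\text{and}\quad D(T)\ge-\kappa|T|/2
\end{equation}
for all closed $S$ and co-closed $T$ in $G[W]$. We start with $\lambda=\alpha$, $U=L=\emptyset$ and $1/t=1+\|d_\alpha\|$. There are three operations.
\begin{itemize}
\item \op{Scale} halts the run if $\|D\|=0$. Otherwise it multiplies $t$ by $\max\{2,1/\|D\|\}$. It may then \emph{remove} vertices from $W$ to $U$ and to $L$.
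\item \op{Shift} raises $\lambda$ to a given value at which $U$ is still high and $E$ has dropped by at most $1$. It may then remove vertices to $L$.
\item $\op{Return}(Q)$ moves a non-empty set $Q\subseteq U$ back to $W$. It requires that $U\setminus Q$ is closed and $d_\lambda(Q)=0$.
\end{itemize}
Reversing the arcs and replacing $d_\lambda$ by $-d_{-\lambda}$ exchanges the roles of $U$ and $L$. We also allow the resulting mirror images of the operations.

\begin{lemma}[Scaling]\label{lem:scale}
Every sequence of operations with at most $n$ shifts and at most $n$ returned vertices is finite. It can be executed in time $n^{1+o(1)}$ so that the following hold.
\begin{enumerate}
\item[(i)] Each operation ends in a state satisfying \eqref{eq:inv}.
\item[(ii)] Arcs become links only inside $W$, and this changes the optimal sets at no parameter.
\item[(iii)] The set $S$ removed to $U$ by one operation satisfies $D(S)\le\kappa|S|$, and $D(S\setminus S')\ge|S\setminus S'|$ for all closed $S'$. The mirror statement holds for $L$.
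\end{enumerate}
If the run halts, then $U$ and $U\cup W$ are optimal at $\lambda$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:track} on $W$. Between operations, $z$ is integral and
\begin{equation}\label{eq:round}
|z(C)-D(C)|\le3/4\quad\text{for every component }C\subseteq W.
\end{equation}
Each operation first makes $z$ follow the change of $D|_W$ along a line segment. It then restores \eqref{eq:round} and performs its removals.

We argue up to the first moment at which $\Phi$, or the $\|\cdot\|$-distance of $z$ from this moving target, exceeds $n^2$. Both will turn out to be $n\log^{O(1)}n$, so there is no such moment. Until then,
\begin{equation}\label{eq:size}
\|y\|_1+\sum_{\text{arcs }e}g_e^-\le2n^2\quad\text{and}\quad\|z\|=O(n^4).
\end{equation}
In particular, all numbers that we round to integers are polynomially bounded, and binary search rounds them.

We use the quantities
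\[A(\delta)=\sum_C\min\{1,|\delta(C)|\},\qquad\Psi(\delta)=\sum_C\ln(1+|\delta(C)|).\]
Doubling $\delta$ raises $\Psi$ by at least $A(\delta)/3$. A vector given by its component sums is pushed by placing each sum on one vertex of the component.

\emph{Following $D$.} \op{Scale} pushes the component sums of $z$. By \eqref{eq:round}, this vector has $O(A(D))$ non-zero entries and $R$-value $R(D)+O(A(D))$. The error after the push is $O(A(D)+1)$. A shift needs no push.

For $\op{Return}(Q)$, let $\delta=D|_Q$. Since $U$ is high and $\delta(Q)=0$, every closed set of $G[Q]$ has $\delta\le0$ and every co-closed set has $\delta\ge0$. Thus $R(\delta)=0$, and \eqref{eq:inv} holds for $W\cup Q$. The set $U\setminus Q$ has the same value as $U$, so it is high as well.

We insert $Q$ with flow zero and raise a factor $s$ from $0$ to $1$ as follows. If all $s|\delta(C)|$ are below $1$, increase $s$ until one of them equals $1$ or $s=1$. Otherwise let $s'=\min\{s,1-s\}$, push $s'\delta$ with its component sums rounded towards zero, and add $s'$ to $s$. A heap provides the non-zero entries.

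The support, the $R$-value and the rounding error of such a push are at most $A(s\delta)$. So is the error of an increase without a push, measured at the new $s$. Every push except the last doubles $s$. The quantity $\Psi(s\delta)$ is $O(|Q|\log n)$. It drops only when two components meeting $Q$ merge, and then by $O(\log n)$. Hence the supports, $R$-values and errors sum to $O(|Q|\log n)$.

\emph{Restoring \eqref{eq:round}.} To \emph{round} $C$, we edit a root edge so that $z(C)$ is an integer nearest to $D(C)$. We must find the components that need this.

Keep the components as the leaves of a balanced search tree, sorted by a zero of $\lambda\mapsto d_\lambda(C)$, with key $\pm\infty$ if there is none. Every node stores the sum of the functions below it. At any $\lambda$, all but $O(\log n)$ nodes have leaves of only one sign. This yields $\|D\|$ in time $O(\log n)$.

A \emph{descent} from a node stops at leaves, which it rounds, and at nodes of one sign whose $D$-sum has absolute value at most $1/4$. The stopping nodes are called \emph{groups}. For each group we store, in heaps, the parameters on either side at which its sum has changed by $1/4$. By monotonicity, no member changes by more than $1/4$ in between.

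In \op{Scale} we round all components with $z(C)\ne0$ and descend from the top. This visits $O((A(D)+1)\log n)$ nodes. In a shift we descend from each group whose stored parameter has been passed. A component that disappears is subtracted from the sums. A new component is rounded and kept as a separate group. The tree is restructured only in \op{Scale}.

A descent from a group whose sum has changed by $c$ visits $O((1+c)\log n)$ nodes and edits $z$ by $O(1+c)$. Either $c\ge1/4$ or the group has lost a member. The changes $c$ sum to at most the number of shifts. There are fewer than $n$ merges and at most $2n$ removed vertices. So the number and the total size of the rounding edits are $O(\log n)$ times $n+\sum(A(D)+1)$, where the sum runs over the calls of \op{Scale}. The time is larger by a logarithmic factor.

\emph{Removals.} Call $\op{Push}(0)$. By \eqref{eq:pi} for the root edges, $|\pi_u|\le K+1/2$. An arc $e=(u,w)$ has $\ell_e(g_e)\le|\varphi_e'(g_e)|$, and hence
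\begin{equation}\label{eq:arc}
0\le\pi_w-\pi_u\le\tfrac32|\varphi_e'(g_e)|,\qquad g_e\ge-2K-1.
\end{equation}
The second inequality follows from $|\varphi_e'(g_e)|\le2K+3/2$.

Suppose that $\bar y_u\ge K$, so that $\pi_u\ge K-3/2$. Let links and forward arcs be traversed at cost zero, and an arc $e$ backwards at cost $|\varphi_e'(g_e)|$. The ball $Y(\varrho)$ of radius $\varrho$ around $u$ is closed in $G[W]$. An arc enters it for a range of radii of length at most $|\varphi'_e(g_e)|$, and $g_e^+|\varphi_e'(g_e)|\le1$. So the flow entering $Y(\varrho)$, integrated over $\varrho\in[i,i+1]$, is at most $3|Y(i+1)|$.

Some integer $i\le\log n$ has $|Y(i+1)|\le2|Y(i)|$. Therefore Dijkstra's algorithm finds a ball $Y$ of radius at most $1+\log n$ whose entering flow is at most $6|Y|$, in time $|Y|n^{o(1)}$. By \eqref{eq:pi}, \eqref{eq:arc} and the choice of $K$, we have $y\ge10$ on $Y$. Thus
\[z(Y)-2|Y|\ge y(Y)-8|Y|\ge y(Y)/5.\]
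With one static flow computation, find a closed set $S\subseteq Y$ maximizing $z(S)-2|S|$. For every closed $S'$, maximality gives $z(S\setminus S')\ge2|S\setminus S'|$. By \eqref{eq:round}, $D(S\setminus S')\ge|S\setminus S'|$. Hence $U\cup S$ is high. Moreover,
\[D(S)\ge y(Y)/5\ge2|Y|.\]
We remove $S$ to $U$ and delete its edges. The flow of each entering arc is transferred to the root edge of its tail, which preserves $z$ outside $S$. The entering flow is $y(S)-z(S)\le5D(S)$. By \eqref{eq:arc}, the absolute values of the transferred flows sum to $O(KD(S))$. So $\Phi$ rises by $O(K^2D(S))$.

We repeat this step, including $\op{Push}(0)$ and the rounding of new components, until $\bar y<K$ holds right after the push. At that moment \eqref{eq:arc} gives, for every closed $S$ in $G[W]$,
\[D(S)\le(K+1)|S|+3(2K+1)|S|+|S|\le\kappa|S|/2.\]
\op{Scale} applies the step and its mirror image until $|\bar y|<K$. A shift that raises $\lambda$ preserves the first half of \eqref{eq:inv} and applies only the mirror image. This proves (i).

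Before the removals, \eqref{eq:inv} holds with $\kappa$ in place of $\kappa/2$. The union of the sets removed to $U$ is closed in the graph $G[W]$ of that moment, because sets removed to $L$ have no entering arcs. This proves (iii).

\emph{New links.} Let $S$ be optimal at some $\lambda'$, and consider any state. If $\lambda'\ge\lambda$, then
\[0\le d_{\lambda'}(S\setminus U)\le d_\lambda(S\setminus U)\le d_\lambda(S\cap W).\]
If $\lambda'\le\lambda$, the mirror argument gives $d_\lambda(W\setminus S)\le0$. In both cases $D(S\cap W)\ge-|E|\ge-2\kappa n$. This bound passes to convex combinations, so $z(S\cap W)\ge-2n^2$ at all times. If an arc carrying $n^3$ entered $S$, then \eqref{eq:size} would give $z(S\cap W)\le2n^2-n^3$. This is impossible, which proves (ii).

Every closed $S$ satisfies $d_\lambda(S)\le d_\lambda(U)+d_\lambda(S\cap W)$. This proves the claim on halting. Together with \eqref{eq:R}, it also shows
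\[R(D)=2\big(t\operatorname{opt}(\lambda)-D(U)\big)-E,\]
where $\operatorname{opt}(\lambda)$ is the optimal value in $G$.

\emph{Total cost.} By the last formula, new links and returns leave $R(D)$ unchanged, and removing a set $S$ lowers it by $|D(S)|$. By (iii), these amounts sum to at most $2\kappa n$. A shift changes $R(D)$ by at most $1$. \op{Scale} at least doubles $R(D)$ before its removals, and $R(D)=O(\kappa n)$ throughout. Hence the values $R(D)$ at the calls of \op{Scale} sum to $O(\kappa n)$.

Similarly, $\Psi(D)=O(n\log n)$. It drops by at most $1$ per shift, and by $O(\log n)$ per merge, removed vertex or returned vertex. The multiplication in \op{Scale} raises it by at least $(A(D)+1)/9$. Indeed, if $\|D\|\ge1/2$ then $A(D)\ge1/2$, and otherwise $\Psi$ rises from below $1/2$ to at least $\ln2$. Thus $\sum(A(D)+1)=O(n\log n)$.

Altogether $Z=n\log^{O(1)}n$, and Lemma~\ref{lem:track} bounds $\Phi$ and the time.
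\end{proof}

\subsection{Finding a Balanced Parameter}
We now steer $\lambda$ so that both $U$ and $L$ become large. Let $B=2^{\lceil\sqrt{\log n}\rceil}$, and let $H$ be the largest integer with $B^H\le n2^{-(\log n)^{2/3}}$. Put
\[\mu_0=0,\qquad\mu_j=B^j\ (j\ge1),\qquad\mu=\mu_H,\qquad\Gamma=3^HB\kappa=2^{O(\sqrt{\log n})}.\]

A \emph{frame} $(U_0,L_0,\alpha_0,\beta_0)$ consists of an interval $[\alpha_0,\beta_0]$ containing $\lambda$, a set $U_0\subseteq U$ that is high at $\beta_0$, and a set $L_0\subseteq L$ that is low at $\alpha_0$. It records decisions that are valid on the whole interval. The \emph{evidence} relative to the frame is
\[e_+=\kappa|U\setminus U_0|+E^+,\qquad e_-=\kappa|L\setminus L_0|+E^-.\]
By Lemma~\ref{lem:scale}(iii), \op{Scale} decreases neither $e_+$ nor $e_-$. The \emph{goal} of level $j$ is
\begin{equation}\label{eq:goal}
(\lambda=\alpha_0\text{ or }e_+>\mu_j)\quad\text{and}\quad(\lambda=\beta_0\text{ or }e_->\mu_j).
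\end{equation}

A \emph{right sweep} first computes a threshold vector $x$ of $G[U\setminus U_0]$ on $[\lambda,\beta_0]$, by a recursive call of the whole algorithm. It then repeats the following step, which we use only while $\lambda<\beta_0$.
\begin{itemize}
\item If some vertices of $U\setminus U_0$ have threshold $\lambda$, return them.
\item Otherwise shift $\lambda$ upwards until it reaches the next threshold or $\beta_0$, or $E$ has dropped by $1$, or a positive $E$ has become $0$.
\end{itemize}
These operations are legal. The set $U\setminus U_0$ is optimal in the subinstance at the start, since $U$ is high. Later it is optimal by the definition of thresholds. So each returned set has value zero. Since $U_0$ is high on the whole interval, $U$ stays high. A \emph{left sweep} is the mirror image.

\medskip\noindent
\textbf{Procedure} $\op{Search}(j,U_0,L_0,\alpha_0,\beta_0)$. The call ends, together with all searches nested in it, as soon as its goal holds. This is tested at its start and after every operation.
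\begin{enumerate}
\item If $e_+>\mu_j$, sweep right until $e_+\le\mu_j$. Otherwise, if $e_->\mu_j$, sweep left until $e_-\le\mu_j$.
\item If $j=0$, repeat \op{Scale}.
\item If $j>0$, let $(U_1,L_1,\alpha_1,\beta_1)$ be a copy of the frame, and repeat the following \emph{round}. Call $\op{Search}(j-1,U_1,L_1,\alpha_1,\beta_1)$ and then put $U^*=U$, $L^*=L$. Apply \op{Scale} zero or more times, until one of the following holds:
\begin{align*}
(+)&\quad(\lambda=\alpha_1\text{ or }|U\setminus U^*|+E>\mu_j)\ \text{ and }\ \kappa|L\setminus L_1|>\mu_{j-1},\\
(-)&\quad(\lambda=\beta_1\text{ or }|L\setminus L^*|-E>\mu_j)\ \text{ and }\ \kappa|U\setminus U_1|>\mu_{j-1}.
\end{align*}
If $(+)$ holds, put $\alpha_1=\lambda$ and $L_1=L$. Otherwise put $\beta_1=\lambda$ and $U_1=U$.
\end{enumerate}
The updated tuple is again a frame, and nested calls respect all enclosing frames. Unless stated otherwise, $e_\pm$ refers to the frame with index $0$ of the call under discussion.

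The next lemma shows that the evidence for an endpoint reappears whenever we come back to it, even if the vertices behind it were returned in between.

\begin{lemma}[Persistence]\label{lem:pers}
In step 3, $\lambda=\alpha_1$ implies the first half of \eqref{eq:goal}, and $\lambda=\beta_1$ implies the second half. A call has at most $3B$ rounds.
\end{lemma}
\begin{proof}
Suppose $\alpha_1\ne\alpha_0$. Let unprimed symbols describe the moment at which $\alpha_1$ first received its value. Then $|U\setminus U^*|+E>\mu_j$. Let primed symbols describe a later state of the call with the same parameter.

We have $L'\supseteq L$, and $D(L'\setminus L)\le0$ because $L'$ is low. Therefore
\[D(W')\ge D(U\setminus U')+E-D(W\cap U').\]
The set $U^*$ is high, and $U\setminus U^*$ was removed at this same parameter. So Lemma~\ref{lem:scale}(iii) gives $D(U\setminus U')\ge|(U\setminus U^*)\setminus U'|$. By \eqref{eq:inv}, $D(W\cap U')\le\kappa|W\cap U'|$. Hence
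\[D(W')\ge|U\setminus U^*|+E-\kappa|U'\setminus U^*|>\mu_j-\kappa|U'\setminus U_0|.\]
Since $t'\ge t$, we have $(E')^+\ge D(W')$. Thus $e_+'>\mu_j$. The claim for $\beta_1$ is symmetric.

Whenever $(+)$ holds, so does the first half of the goal. If the call continues, then $\kappa|L\setminus L_0|\le\mu_j$. Each round ending with $(+)$ raises $\kappa|L_1|$ by more than $\mu_{j-1}$, and by at least $1$. So there are at most $B$ such rounds. The same holds for $(-)$, and one more round may be unfinished.
\end{proof}

\begin{lemma}[Bounded Revocation]\label{lem:search}
Before its last operation, $\op{Search}(H,\emptyset,\emptyset,\alpha,\beta)$ removes $O(\Gamma\mu)$ vertices, counted with multiplicity. Its sweeps take $O(\Gamma^2\mu)$ steps. Their subinstances have size $O(\Gamma\mu)$ each and $O(\Gamma^2\mu)$ in total.
\end{lemma}
\begin{proof}
The estimates below apply to every initial part of the run. Since $\Gamma^2\mu=o(n)$, the hypothesis of Lemma~\ref{lem:scale} remains valid by induction.

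\emph{Step 1.} Before each step of a right sweep of level $j$, we have $e_+>\mu_j$ and the goal fails. Hence $\lambda<\beta_0$ and $e_-\le\mu_j$. So $E\ge-\mu_j$ at that point, and the vertices removed so far in the sweep have total absolute $D$-value at most $\mu_j$, measured at their removal.

The sweep has $O(e_++1)$ steps, with $e_+$ taken at its start. Indeed, each step but the last returns a vertex, reaches a threshold, lowers $E$ by $1$, or lowers $E$ to zero. The last kind can recur only after a removal.

\emph{Step 2.} Before each step of a right sweep of level $0$, we have $L=L_0$ and $E\ge0$. A shift makes $E$ negative only if $U\ne U_0$, and then it achieves the goal. A shift that removes vertices achieves the goal as well. So step 2 starts with $e_+=e_-=0$. Now $E$ stays zero until the first removal, which makes both $e_+$ and $e_-$ positive and ends the call.

\emph{Step 3.} We claim that before each \op{Scale} applied by the round itself,
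\begin{equation}\label{eq:test}
|E|\le\mu_j,\qquad|U\setminus U^*|\le2\mu_j,\qquad|L\setminus L^*|\le2\mu_j.
\end{equation}
Suppose first that $|U\setminus U^*|+E>\mu_j$. Then the second half of the goal fails. So $E\ge-\mu_j$, and $\lambda\ne\beta_1$ by Lemma~\ref{lem:pers}. The nested search therefore ended with $\kappa|L\setminus L_1|+E^->\mu_{j-1}$, and this has remained true. Since $(+)$ fails, $\kappa|L\setminus L_1|\le\mu_{j-1}$. Thus $E$ has been negative ever since the nested search ended.

During this time, the multiplications of $t$ have only lowered $E$. Removals to $L$ have raised it by at most $\mu_{j-1}$, and removals to $U$ have lowered it by at least $|U\setminus U^*|$. Hence $|U\setminus U^*|\le\mu_j+\mu_{j-1}$.

In the remaining case we have $|U\setminus U^*|+E\le\mu_j$. Both cases give $E\le\mu_j$, and by symmetry $E\ge-\mu_j$. This proves \eqref{eq:test}.

\emph{A single operation.} Consider a \op{Scale} or a shift applied on a level at most $j$, after which an enclosing or current call of level $j$ is still running. Let $\tilde E$ be the value of $E$ before the removals. Let $m_+$ and $m_-$ be the absolute $D$-values removed to $U$ and to $L$.

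If $m_->0$, the operation is a \op{Scale} or a right shift, so $\tilde E\ge-2\mu_j-1$ by the bounds above. Afterwards $E=\tilde E-m_++m_-$ and $e_\pm\ge m_\pm+E^\pm$. Consequently $m_-\le e_-$ and $m_-\le e_+-\tilde E$. The goal fails, so $\min\{e_+,e_-\}\le\mu_j$. We conclude that $m_-\le3\mu_j+1$, and likewise for $m_+$. The operation thus removes at most $6\mu_j+2$ vertices.

\emph{Summation.} Let $v_j$ bound the number of vertices that a call of level $j$ removes before its last operation. The preceding bound covers the last operation of its sweep, of each nested search and of each round. With \eqref{eq:test} and Lemma~\ref{lem:pers}, we get $v_0=O(1)$ and
\[v_j\le3B\big(v_{j-1}+O(\mu_j)\big).\]
Hence $v_j=O(3^jB\mu_j)$ for $j\ge1$, which gives the first claim.

After step 1 of a call of level $j\ge1$, we have $e_\pm=O(\kappa\mu_j)$. From then on, a multiplication of $t$ or a change of $\lambda$ that increases $|E|$ leaves it at most $2\mu_j+1$. The removals change $E$, $\kappa|U|$ and $\kappa|L|$ by at most $\kappa v_j$ in total. So $e_\pm=O(\Gamma\mu_j)$ while the call is running.

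The evidence relative to a nested frame is no larger. Therefore a sweep of level $j-1$ has $O(\Gamma\mu_j)$ steps and a subinstance of size $O(\Gamma\mu_j)$. There are at most $(3B)^{H-j+1}$ such sweeps, and level $H$ needs none. Summing over $j$ gives $O(\Gamma^2\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\alpha=\beta$, there is nothing to compute. For $n$ below a constant, choose $\lambda$ with $d_\lambda(V)=0$, or the appropriate endpoint if there is none. If a non-empty proper subset is optimal at $\lambda$, find it by enumeration and apply Lemma~\ref{lem:split}. Otherwise put $x\equiv\lambda$.

For large $n$, run $\op{Search}(H,\emptyset,\emptyset,\alpha,\beta)$ and then repeat \op{Scale} until the run halts. Apart from the recursive calls in the sweeps, this takes time $n^{1+o(1)}$ by Lemmas~\ref{lem:scale} and~\ref{lem:search}. Now apply Lemma~\ref{lem:split}.

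If the run halts during the search, then $|U|+|L|=O(\Gamma\mu)\le n/2$. Otherwise the goal still holds at the end, where $E=0$. Then $|U|>\mu/\kappa$ unless $\lambda=\alpha$, and $|L|>\mu/\kappa$ unless $\lambda=\beta$. In all cases, each of the two subinstances has a one-point interval or at most $n-\mu/\kappa$ vertices.

Fix $a\in(0,1)$ and let $\xi=\mu/n=2^{-\Theta((\log n)^{2/3})}$. Let $n_i$ be the sizes of all recursive calls with non-degenerate intervals, including those in the sweeps. For large $n$,
\[
\sum_in_i^{1+a}\le n^{1+a}\Big(1-\frac{a\xi}{\kappa}+O\big(\Gamma^2\xi(\Gamma\xi)^a\big)\Big)\le n^{1+a}\Big(1-\frac{a\xi}{2\kappa}\Big),
\]
because $\Gamma=2^{O(\sqrt{\log n})}$. The slack is $n^{1+a-o(1)}$, which exceeds the non-recursive work. By induction the time is $O(n^{1+a})$. The algorithm does not depend on $a$, so its time is $n^{1+o(1)}$.

Finally, let the values be affine with rational coefficients. Throughout the recursion, each new value of $\lambda$ or $1/t$ is an affine function of earlier such values. Its coefficients are formed from sums of input numbers and their quotients, so they have polynomial length. There are polynomially many such steps. Hence all these values have a common denominator and numerators of polynomial length. The remaining numbers in Lemma~\ref{lem:scale} arise from them by additions and a bounded number of further operations. The structure of Lemma~\ref{lem:track} receives only polynomially bounded integers from the instance. The algorithm is therefore strongly polynomial.
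\end{proof}

\section{Outlook}
For fixed trades, the number of operations needed for the weighted EA is now determined up to a factor $m^{o(1)}$. Our algorithm returns payments and cuts, and we have not addressed the flow on individual arcs. Its subpolynomial factors are far too large for practice, so a bound of $m\log^{O(1)}m$ would be of interest. The search relies on a single monotone parameter. We do not know whether almost equal flows with several homologous sets, in the sense of \cite{HK}, admit a comparable bound.

\appendix
\section{A Correction to the Refresh Rule}
The refresh rule in the last paragraph of the proof of Lemma~\ref{lem:track} is stated too broadly, since a refresh itself removes edges from $F$ and could then trigger further refreshes. The three events listed there should trigger only a \emph{check}. A check reads $g_e$ exactly, saves the flow of a departing preimage, and refreshes $e$ only if $\ell_e|g_e-\bar g_e|\ge\varepsilon/10$.

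Between two checks, the solver and the preimages each change $\ell_eg_e$ by at most $2\varepsilon/10$, and so does the pending flow. The accuracy $\varepsilon$ is therefore maintained. Each refresh that is not caused by an edit now consumes a length-weighted movement of $\Omega(\varepsilon)$ on its edge. Hence there are $Zn^{o(1)}$ refreshes, and by Theorem~\ref{thm:tools} there are $Zn^{o(1)}$ changes of $F$, checks and evictions. The statement of Lemma~\ref{lem:track} is unaffected.
\end{document}
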